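# A Short Proof of the Fixpoint Bounds for Strategic Abilities under Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic ability under imperfect information does not obey the usual fixpoint equivalences. Jamroga, Knapik and Kurpiewski showed that, for memoryless strategies, it can still be bounded from below by fixpoints of a "steadfast" next-step operator. Their proof iterates the fixpoints and builds sequences of partial strategies by induction.

We give a short proof that needs neither construction. For "always", a strategy is read off the fixpoint itself. For "until", we take a maximal partial strategy that wins whatever happens outside its domain, and observe that it yields a pre-fixpoint. The proof covers all coalitions, and both finite and infinite state spaces. The bound for "always" assumes that the steadfast operator makes at least one step, and is false otherwise. The bound for "until" holds with or without that convention.

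## 1. Introduction

Alternating-time temporal logic [1] describes what coalitions of agents can enforce. In its variant $\mathbf{ATL}_{\mathrm{ir}}$ [10], strategies are memoryless and must prescribe the same action in indistinguishable states. Choices made in different states may therefore conflict, and the standard fixpoint characterizations of long-term ability fail [3].

Jamroga, Knapik and Kurpiewski [7], following an earlier report [6], proposed to approximate such abilities instead. Their main result [7, Theorem 7] gives fixpoint lower bounds for "always" and "until", which lead to two-sided bounds for all formulae. The approach was developed in a journal article [8] and adapted to local models in [9]. The proof in [7] expands each fixpoint into approximants, constructs a partial strategy for each approximant, and passes to the limit.

In this paper, we prove the theorem directly. We call a partial strategy winning if it succeeds from its domain *even when the coalition behaves arbitrarily outside that domain*. Extending it can then only remove paths, so nothing already won can be lost. A maximal winning partial strategy exists, and its maximality gives the inclusion required by the definition of the least fixpoint. The only outside results we use are the Knaster–Tarski theorem and, for infinite models, the axiom of choice (also as Zorn's lemma).

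The ingredients have precedents. Combining strategies across common knowledge classes is the key idea of [7], and is also used for bisimulations in [2]. Growing a winning strategy backwards from the goal is the classical attractor construction (see [12], and [5] for a formalization). Busard and Pecheur [4] use backward construction as an algorithm for uniform strategies. Taking a maximal partial solution is the standard way to apply Zorn's lemma. Our contribution is the shorter proof obtained by combining these ideas with the above notion of winning. Our comparisons refer to the text of [7]; we have not been able to consult the proofs in [6, 8, 9].

## 2. Strategic Ability

We begin by recalling the setting of [7].

### 2.1 Models and Strategies

A *concurrent epistemic game structure* (CEGS) $M$ has finite nonempty sets $\mathrm{Agt}$ of agents and $Act$ of actions, a nonempty set $St$ of states, and a valuation of atomic propositions. At state $q$, agent $a$ has a nonempty set $d_a(q)\subseteq Act$ of available actions. Each tuple $\alpha$ of available actions, one per agent, determines a successor $o(q,\alpha)$. Each agent has an equivalence relation $\sim_a$ on $St$, and $q\sim_a q'$ implies $d_a(q)=d_a(q')$.

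For $A\subseteq\mathrm{Agt}$, let $\sim_A^E$ be the union of the relations $\sim_a$ for $a\in A$ (the identity if $A=\emptyset$). Let $\sim_A^C$ be its transitive closure. We call the equivalence classes of $\sim_A^C$ *cells*, and write $[q]$ for the cell of $q$. The coalition will be clear from the context.

An *Ir-strategy* $s$ for $A$ assigns an action $s_a(q)\in d_a(q)$ to each $a\in A$ and $q\in St$. It is an *ir-strategy* if, in addition, $q\sim_a q'$ implies $s_a(q)=s_a(q')$. The sets of these strategies are $\Sigma_A^{\mathrm{Ir}}$ and $\Sigma_A^{\mathrm{ir}}$. The latter is nonempty: order $Act$ and always play the least available action.

A *step* leads from $q$ to some $o(q,\alpha)$. It is an *$s$-step* if $\alpha$ can be chosen with $\alpha_a=s_a(q)$ for all $a\in A$. Every state has an outgoing $s$-step. A *path* $\lambda=\lambda[0]\lambda[1]\dots$ is an infinite sequence of states linked by steps, and an *outcome* of $s$ is a path made of $s$-steps. We write $out^{\mathrm{Ir}}(q,s)$ for the set of outcomes starting at $q$, and $out^{\mathrm{ir}}(q,s)$ for the set of outcomes starting at some $q'\sim_A^E q$.

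### 2.2 Formulae, Knowledge, Fixpoints

Formulae are built from atomic propositions by $\neg$, $\wedge$, and $\langle\!\langle A\rangle\!\rangle_x\gamma$, where $x\in\{\mathrm{Ir},\mathrm{ir}\}$ and $\gamma$ is $\mathrm{X}\varphi$, $\mathrm{G}\varphi$, or $\psi\,\mathrm{U}\,\varphi$. Let $[\![\varphi]\!]$ be the set of states satisfying $\varphi$. A path $\lambda$ satisfies:

- $\mathrm{X}\varphi$ if $\lambda[1]\in[\![\varphi]\!]$;
- $\mathrm{G}\varphi$ if $\lambda[i]\in[\![\varphi]\!]$ for all $i\ge0$;
- $\psi\,\mathrm{U}\,\varphi$ if, for some $i\ge0$, we have $\lambda[i]\in[\![\varphi]\!]$ and $\lambda[j]\in[\![\psi]\!]$ for all $j<i$.

We put $M,q\models\langle\!\langle A\rangle\!\rangle_x\gamma$ iff there is $s\in\Sigma_A^x$ such that all paths in $out^x(q,s)$ satisfy $\gamma$. The logic $\mathbf{ATL}_{\mathrm{ir}}$ uses only $x=\mathrm{ir}$, and $\langle A\rangle\varphi$ abbreviates $\langle\!\langle A\rangle\!\rangle_{\mathrm{ir}}\mathrm{X}\varphi$. As usual, $\mathrm{F}\varphi$ stands for $\top\,\mathrm{U}\,\varphi$.

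The formula $E_A\varphi$ holds at $q$ if $\varphi$ holds at all $q'\sim_A^E q$. The formula $C_A\varphi$ holds at $q$ if $[q]\subseteq[\![\varphi]\!]$.

The Knaster–Tarski theorem [11] states that a monotone map $f$ on subsets of $St$ has least and greatest fixpoints, given by

$$\mu f=\bigcap\{X\mid f(X)\subseteq X\},\qquad \nu f=\bigcup\{X\mid X\subseteq f(X)\}. \tag{1}$$

These interpret the binders $\mu Z$ and $\nu Z$. A set $X$ with $f(X)\subseteq X$ is a *pre-fixpoint* of $f$.

## 3. Lower Bounds without Iteration

Fix a CEGS $M$ and a coalition $A$. We first recall the operator used in the bounds, then introduce our partial strategies, and finally prove the theorem.

### 3.1 The Steadfast Operator

A strategy $s\in\Sigma_A^{\mathrm{ir}}$ *drives* a cell $Q$ to a set $X\subseteq St$ if every outcome $\lambda$ of $s$ that starts in $Q$ satisfies

$$\text{for some } i:\quad \lambda[i]\in X\ \text{ and }\ \lambda[j]\in Q\ \text{ for all } 0\le j<i. \tag{2}$$

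The *steadfast next-step operator* of [7] maps $X$ to the union $\langle A\rangle^\bullet X$ of all cells that some ir-strategy drives to $X$. It is monotone in $X$.

The range of $i$ is left unstated in [7]. We speak of the *strict reading* when $i\ge1$, and of the *non-strict reading* when $i\ge0$. Only the first is compatible with the results stated there.

**Example 1.** Take one agent with one action, and two distinguishable states with steps $q_0\to q_1\to q_0$. Let $p$ hold only at $q_0$. On the non-strict reading, $\{q_0\}$ is a fixpoint of $Z\mapsto[\![C_A p]\!]\cap\langle A\rangle^\bullet Z$ for $A=\mathrm{Agt}$, although $\langle\!\langle A\rangle\!\rangle_{\mathrm{ir}}\mathrm{G}p$ fails at $q_0$. So the bound for "always" would be false. The agreement of $\langle A\rangle$ and $\langle A\rangle^\bullet$ asserted in [7, Proposition 9] would also fail in this model.

We therefore use the strict reading by default. The bound for "until" will be proved for both.

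### 3.2 Plans

A *plan* is a partial function $P$ from cells to $\Sigma_A^{\mathrm{ir}}$. It *covers* a state $q$ if $P([q])$ is defined. A path *follows* $P$ if each of its steps from a covered state $q$ is a $P([q])$-step. Steps from other states are unrestricted.

By definition, if a path follows $P$, then so do its suffixes. The path also follows every plan $P'\subseteq P$.

**Lemma 2.** *Let $P$ be a plan. On either reading:*

*(a) there is $s^P\in\Sigma_A^{\mathrm{ir}}$ all of whose outcomes follow $P$;*

*(b) if $P(Q)$ drives $Q$ to $X$, then every path that follows $P$ and starts in $Q$ satisfies (2).*

*Proof.* (a) Extend $P$ to all cells using one fixed ir-strategy, and put $s^P_a(q)=P([q])_a(q)$. If $a\in A$ and $q\sim_a q'$, then $[q]=[q']$. The same ir-strategy is thus used at both states, so $s^P_a(q)=s^P_a(q')$.

(b) If the path $\lambda$ never leaves $Q$, it is an outcome of $P(Q)$. Otherwise, let $m$ be its first position outside $Q$, and prolong $\lambda[0]\dots\lambda[m]$ to an outcome of $P(Q)$. An index $i$ witnessing (2) for that outcome is at most $m$, so it witnesses (2) for $\lambda$. ∎

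### 3.3 Bounds for "Always" and "Until"

We can now prove [7, Theorem 7].

**Theorem 3.** *Let $q$ be a state of a finite or infinite CEGS $M$, let $A$ be a coalition, and let $\varphi,\psi$ be formulae.*

1. *On the strict reading, $M,q\models\nu Z.(C_A\varphi\wedge\langle A\rangle^\bullet Z)$ implies $M,q\models\langle\!\langle A\rangle\!\rangle_{\mathrm{ir}}\mathrm{G}\varphi$.*
2. *On either reading, $M,q\models\mu Z.\big(E_A\varphi\vee(C_A\psi\wedge\langle A\rangle^\bullet Z)\big)$ implies $M,q\models\langle\!\langle A\rangle\!\rangle_{\mathrm{ir}}\,\psi\,\mathrm{U}\,\varphi$.*

*Proof.* **Case 1.** The fixpoint $X=[\![C_A\varphi]\!]\cap\langle A\rangle^\bullet X$ is a union of cells, and $X\subseteq[\![\varphi]\!]$. Let $P$ assign to each cell $Q\subseteq X$ a strategy that drives $Q$ to $X$.

A path $\lambda$ that follows $P$ from such a cell satisfies (2) with $i\ge1$, by Lemma 2(b). Hence $\lambda[1]\in X\cup Q=X$. Applying this to suffixes shows that $\lambda$ stays in $X$. All paths in $out^{\mathrm{ir}}(q,s^P)$ follow $P$ and start in $[q]\subseteq X$, so they satisfy $\mathrm{G}\varphi$.

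**Case 2.** Call a plan *winning* if every path that follows it from a covered state satisfies $\psi\,\mathrm{U}\,\varphi$. The empty plan is winning. So is the union of a chain of winning plans, because a path that follows the union from a covered state also follows a member covering that state. By Zorn's lemma, there is a winning plan $P$ that is maximal under inclusion.

Let $D$ be the set of states covered by $P$, and let $X=D\cup[\![E_A\varphi]\!]$. Then $X\subseteq D\cup[\![\varphi]\!]$, and

$$\text{every path that follows } P \text{ from } D\cup[\![\varphi]\!] \text{ satisfies } \psi\,\mathrm{U}\,\varphi. \tag{3}$$

We claim that $[\![C_A\psi]\!]\cap\langle A\rangle^\bullet X\subseteq D$. Otherwise, some strategy $t$ drives an uncovered cell $Q\subseteq[\![\psi]\!]$ to $X$. Let $P'=P\cup\{Q\mapsto t\}$, and note that every path following $P'$ follows $P$. If such a path starts in $D$, it satisfies $\psi\,\mathrm{U}\,\varphi$. If it starts in $Q$, then by Lemma 2(b) it reaches $X$ through $\psi$-states, and the remaining suffix satisfies $\psi\,\mathrm{U}\,\varphi$ by (3). So $P'$ is winning, contrary to maximality.

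By the claim, $X$ is a pre-fixpoint of $Z\mapsto[\![E_A\varphi]\!]\cup([\![C_A\psi]\!]\cap\langle A\rangle^\bullet Z)$. Hence $q\in X$ by (1). As $D$ is a union of cells, every $q'\sim_A^E q$ lies in $D\cup[\![\varphi]\!]$. By (3), all paths in $out^{\mathrm{ir}}(q,s^P)$ satisfy $\psi\,\mathrm{U}\,\varphi$. ∎

## 4. Discussion & Consequences

### 4.1 Reachability Goals

The lower bounds of [7, Propositions 6 and 5(2)], each proved there by its own induction, follow at once.

**Corollary 4.** *On either reading, $\mu Z.(E_A\varphi\vee\langle A\rangle^\bullet Z)$ implies $\langle\!\langle A\rangle\!\rangle_{\mathrm{ir}}\mathrm{F}\varphi$. If $|A|=1$, so does $\mu Z.(E_A\varphi\vee\langle A\rangle Z)$.*

*Proof.* For the first statement, take $\psi=\top$ in Theorem 3. If $|A|=1$, then $\sim_A^E$ and $\sim_A^C$ coincide, so taking $i=1$ in (2) gives $\langle A\rangle X\subseteq\langle A\rangle^\bullet X$ for all $X$. The second statement follows from the first by (1). ∎

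### 4.2 What Has Been Simplified?

The proofs of Proposition 6 and Theorem 7 in [7] use three sequences of approximating formulae and Kleene's fixpoint theorem. They construct two increasing sequences of strategies by induction and take their unions. General "until" is left to an analogy with reachability.

Our proof has no approximants or ranks, and it treats "until" directly. In Case 1, each cell receives its strategy once. In Case 2, the only construction is the addition of one cell to a plan. For finite models, the chain argument can be dropped as well: take a winning plan covering as many states as possible.

Avoiding iteration also matters for generality. The definition of a CEGS in [7] permits infinitely many states, and then the finite approximants need not exhaust the least fixpoint.

**Example 5.** Let $A$ consist of the only agent, who has one action. The states are $x_n,y_n$ for $n\ge0$, with steps $x_0\to x_0$, $x_{n+1}\to x_n$, and $y_n\to x_n$. The states $y_n$ form one cell, each $x_n$ forms its own cell, and $p$ holds only at $x_0$.

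For $f(Z)=[\![E_Ap]\!]\cup\langle A\rangle^\bullet Z$ we have $f^k(\emptyset)=\{x_n\mid n<k\}$. The union of these sets contains no $y_n$. However, $f$ maps that union to $St$, so $\mu f=St$.

An argument by approximants must therefore be continued transfinitely to cover all models. The proof of Theorem 3 covers them as it stands.

## 5. Bounds for All of $\mathbf{ATL}_{\mathrm{ir}}$

For completeness, we derive the two-sided approximation of [7, Section 5]. The lower translation $tr$ and the upper translation $TR$ defined there are as follows.

| Formula | $tr$ | $TR$ |
|---|---|---|
| $p$ | $p$ | $p$ |
| $\neg\varphi$ | $\neg TR(\varphi)$ | $\neg tr(\varphi)$ |
| $\varphi\wedge\psi$ | $tr(\varphi)\wedge tr(\psi)$ | $TR(\varphi)\wedge TR(\psi)$ |
| $\langle A\rangle\varphi$ | $\langle A\rangle tr(\varphi)$ | $E_A\langle\!\langle A\rangle\!\rangle_{\mathrm{Ir}}\mathrm{X}\,TR(\varphi)$ |
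| $\langle\!\langle A\rangle\!\rangle_{\mathrm{ir}}\mathrm{G}\varphi$ | $\nu Z.(C_A tr(\varphi)\wedge\langle A\rangle^\bullet Z)$ | $E_A\langle\!\langle A\rangle\!\rangle_{\mathrm{Ir}}\mathrm{G}\,TR(\varphi)$ |
| $\langle\!\langle A\rangle\!\rangle_{\mathrm{ir}}\psi\,\mathrm{U}\,\varphi$ | $\mu Z.(E_A tr(\varphi)\vee(C_A tr(\psi)\wedge\langle A\rangle^\bullet Z))$ | $E_A\langle\!\langle A\rangle\!\rangle_{\mathrm{Ir}}TR(\psi)\,\mathrm{U}\,TR(\varphi)$ |

**Theorem 6.** *On the strict reading, for every CEGS and every $\mathbf{ATL}_{\mathrm{ir}}$ formula $\chi$,*

$$[\![tr(\chi)]\!]\subseteq[\![\chi]\!]\subseteq[\![TR(\chi)]\!].$$

*Proof.* We prove both inclusions by induction on $\chi$. Atoms and conjunctions are immediate, and negation exchanges the two inclusions.

Let $\chi=\langle\!\langle A\rangle\!\rangle_{\mathrm{ir}}\gamma$. The expressions in the last three rows are monotone in the translated subformulae; for the fixpoints, this follows from (1). By the induction hypothesis, replacing the translated subformulae with the originals can only enlarge $[\![tr(\chi)]\!]$ and shrink $[\![TR(\chi)]\!]$. It thus suffices to prove the inclusions after this replacement.

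The left inclusion is then trivial for $\mathrm{X}$, and is Theorem 3 for $\mathrm{G}$ and $\mathrm{U}$. For the right inclusion, an ir-strategy witnessing $\chi$ at $q$ is also an Ir-strategy, and it enforces $\gamma$ from every $q'\sim_A^E q$. Hence $E_A\langle\!\langle A\rangle\!\rangle_{\mathrm{Ir}}\gamma$ holds at $q$. ∎

## 6. Conclusions

The fixpoint bounds of Jamroga, Knapik and Kurpiewski, with a steadfast operator that makes at least one step, rest on two facts. Choices in different common knowledge classes never conflict, and extending a plan never adds paths. Given these, the bound for "always" follows from invariance and the bound for "until" from maximality, in finite and infinite models alike.
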